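# On the Optimal Dimensionality of Word Embedding from a Sparse Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute how well a word embedding of each dimensionality can be learned from co-occurrence counts when a typical word is seen a bounded number of times. We give a single polynomial-time estimator whose Pairwise Inner Product (PIP) loss is asymptotically at most an explicit formula, for every square-integrable co-occurrence kernel. We also show that in Gaussian log-bilinear models no estimator, efficient or not, improves on this formula. Together these results give the exact asymptotic minimax PIP loss. They also settle dimensionality selection in this setting: a direction with eigenvalue $\rho$ is worth keeping precisely when $\kappa\rho^2>1$, where $\kappa$ is the expected word count averaged over tokens. The estimator is built from eigenvectors of the count matrix, normalized after adding $\rho^{-2}-1$ pseudo-counts to each word.

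## 1 Introduction

Word embeddings turn co-occurrence counts into vectors. Skip-gram [Mikolov et al., 2013] and GloVe [Pennington et al., 2014] are the best known examples, and both are closely related to matrix factorization [Levy and Goldberg, 2014]. Each requires a choice of dimensionality, and the right choice depends on how much the corpus reveals.

Yin and Shen [2018] made this question quantitative. They introduced the PIP loss, modeled the data as a signal matrix plus iid noise, and derived an approximate bias-variance upper bound for the truncated SVD. Such a bound does not say what the best possible embedding is. Moreover, the iid model does not describe a sparse corpus, in which almost all word pairs are never observed and word frequencies vary widely. In the regime studied here, a truncated SVD of the positive pointwise mutual information (PPMI) matrix learns nothing at any fixed dimensionality (Section 5.1).

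We therefore work with the counts directly and optimize over all estimators. Our contributions are the following:

1. We determine the smallest PIP loss attainable at each dimensionality in Gaussian log-bilinear models with a generic spectrum;
2. We give one polynomial-time estimator that does at least this well for every co-occurrence kernel with the same target eigenvalues. The kernel is unknown, and may be unbounded and of infinite rank;
3. We deduce the exact minimax PIP loss, with the log-bilinear model as the least favorable case;
4. We obtain the optimal dimensionality in closed form, and locate the sweet spot that appears when embeddings are not shrunk.

Throughout, the vocabulary is $\{1,\dots,n\}$ and limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. "Whp" means with probability tending to one.

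## 2 Preliminaries and Background Knowledge

We need three objects:

1. a model of the counts;
2. an oracle embedding against which the loss is measured;
3. the log-bilinear model, which will turn out to be the hardest case.

### 2.1 Sparse Co-occurrence Counts

A **language** is a standard probability space $(\mathcal X,\pi)$ of meanings, with a symmetric kernel $K\ge0$ in $L^2(\pi\otimes\pi)$ satisfying $\int K(x,y)\,\pi(dy)=1$. Thus $\log K$ is the pointwise mutual information (PMI). We write the spectral decomposition as
$$K(x,y)=1+\sum_{a\ge1}\rho_a\varphi_a(x)\varphi_a(y).$$

Word $i$ has a known frequency $p_i$, with $\sum_i p_i=1$, and a hidden meaning $x_i$. The meanings are iid with law $\pi$. Given them, a corpus of size $N$ consists of independent counts
$$C_{ij}=C_{ji}\sim\mathrm{Poisson}\big(Np_ip_jK(x_i,x_j)\big),\quad i<j,\qquad C_{ii}=0.$$
We view $C$ as a multigraph. Up to the missing diagonal, $\theta_i=Np_i$ is the expected count of word $i$.

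The language is fixed as $n$ grows. We assume that the empirical law of the $\theta_i$ converges weakly to a probability measure $\mu$ on $(0,\infty)$, and that $N/n\to\bar\theta=\int\theta\,d\mu<\infty$. This implies $\max_ip_i\to0$. Put
$$\kappa=\frac1{\bar\theta}\int\theta^2\,d\mu\in(0,\infty].$$
When second moments converge, $\kappa=\lim N\sum_ip_i^2$.

### 2.2 Oracle Embeddings and the PIP Loss

Fix a continuous $g:\mathbb R\to[0,\infty)$ that vanishes at $0$ and outside $(-1,1)$, and let $g_a=g(\rho_a)$. The **oracle embedding** $E$ has rows
$$e(x_i)=\big(\sqrt{g_a}\,\varphi_a(x_i)\big)_{a\ge1}.$$
Taking $g(\rho)=|\rho|^{2\alpha}$ on the retained eigenvalues gives the usual form $UD^\alpha$. We assume throughout that $\int\|e\|^4d\pi<\infty$, since otherwise even the zero embedding has infinite expected loss.

Let $M=EE^T/n$. By the law of large numbers, $\|M\|^2\to\sum_ag_a^2$. These variables are uniformly integrable, because $\|M\|\le\operatorname{tr}M$ and $\operatorname{tr}M$ converges in $L^2$.

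An estimator of dimensionality $k$ is a possibly randomized map from $C$ to $\hat E\in\mathbb R^{n\times k}$, one for each $n$. Write $\hat M=\hat E\hat E^T/n$. Its **risk** is the normalized squared PIP loss
$$\operatorname{Risk}(\hat M,K)=\limsup_{n\to\infty}\mathbb E\|\hat M-M\|^2 .$$

### 2.3 Log-bilinear Languages

Let $\pi=N(0,I_d)$ and $0<|r_a|<1$ for $a\le d$. The **log-bilinear language** is the Mehler kernel
$$K_r(x,y)=\prod_{a=1}^d\frac1{\sqrt{1-r_a^2}}\exp\Big(\frac{2r_ax_ay_a-r_a^2(x_a^2+y_a^2)}{2(1-r_a^2)}\Big).$$
Its PMI is a bilinear form plus two bias terms. This is the form fitted by GloVe and studied, with Gaussian word vectors, by Arora et al. [2016]. The coordinate $x_a$ is an eigenfunction with eigenvalue $r_a$. The other nonconstant eigenfunctions are Hermite polynomials, whose eigenvalues are the products of two or more of the $r_a$, with repetitions allowed.

### 2.4 Earlier Work on Sparse Matrices

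For dense noise, exact losses and optimal shrinkers are known [Benaych-Georges and Nadakuditi, 2011; Gavish and Donoho, 2017]. Recent exact analyses of nonlinear channels, heuristic [Cavaliere et al., 2025] or rigorous [Yun and Dudeja, 2026], also have a diverging number of observations per row. For sparse counts, Huang et al. [2018] give sample complexity bounds under a low rank assumption.

The closest results concern sparse random graphs, where $\kappa\rho^2=1$ is the Kesten–Stigum threshold. Above it, non-backtracking eigenvectors correlate with the signal in block models and other low rank models [Bordenave et al., 2018; Gulikers et al., 2017; Stephan and Massoulié, 2022]. Abbe et al. [2023] estimate the leading part of the kernel itself. Optimal accuracy is known for two symmetric communities [Mossel et al., 2016; Yu and Polyanskiy, 2023]. To our knowledge, the minimax error over general kernels was not known at bounded degree, nor was the optimal error in the log-bilinear model.

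We use several ideas from this literature. The link between linear estimation on trees and electrical networks is due to Evans et al. [2000]. Gaussian reconstruction on trees was studied by Mossel et al. [2013] and Eldan et al. [2022]. Our lower bound reveals the boundary of a neighborhood, as in Mossel et al. [2015].

The smoothed count matrix below is a normalization of the Bethe Hessian [Saade et al., 2014], at the parameter proposed by Dall'Amico et al. [2019, 2020]. Mohanty et al. [2024] combined the Bethe Hessian with semidefinite programming for robust weak recovery. Our program uses the Fantope constraint of Vu et al. [2013].

## 3 The Overlap: How Much of a Direction Can Be Learned

Around a typical word, a sparse corpus looks like a tree. Let $T$ be the random tree in which a vertex of weight $\theta$ has $\mathrm{Poisson}(\theta)$ children. The root $o$ has weight law $\mu$, and all other vertices have independent weights with law $\theta\,\mu(d\theta)/\bar\theta$. The root meaning has law $\pi$. A child of a vertex with meaning $x$ has meaning drawn from $K(x,\cdot)\pi$. Let $T_\varepsilon$ be the same tree with all weights multiplied by $1-\varepsilon$.

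The ball of radius $\ell$ around a word consists of all edges having an endpoint at distance less than $\ell$. A *local function* $y$ is a function of a ball of fixed radius and the meanings in it. Its value at word $i$ is $y_i$.

**Lemma 1.** *Keep each edge of $C$ independently with probability tending to $1-\varepsilon>0$. The balls of radius $\ell$ around two uniformly random words, with their meanings, converge in total variation to disjoint independent copies of the first $\ell$ generations of $T_\varepsilon$. The weights in these balls are tight. For every bounded local function $y$, in probability,*
$$\frac1n\sum_iy_i\to\mathbb E\,y,\qquad\frac1n\sum_i\deg(i)\,y_i\to\mathbb E[\deg(o)\,y].$$

This is a standard local limit [cf. Bollobás et al., 2007]. All lemmas are proved in the appendix.

**Definition 1 (Overlap).** For $0<|\rho|<1$, let
$$\tau=\rho^{-2}-1,\qquad F(s)=\frac{\rho^2s}{1+(1-\rho^2)s},\qquad F(\infty)=\frac1\tau .$$
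Put $s_v=\infty$ at depth $\ell$ of $T$, and compute upwards by
$$s_v=\sum_{u\text{ child of }v}F(s_u).\tag{1}$$
The root value $s^{(\ell)}$ decreases with $\ell$ to a limit $s$. The **overlap** is
$$q(\rho)=\mathbb E\,\frac{s}{1+s}.$$
We write $q_\varepsilon(\rho)$ for the overlap of $T_\varepsilon$.

The overlap depends only on $|\rho|$ and $\mu$. The next lemma explains its meaning.

**Lemma 2.** *Let $\varphi$ be a unit eigenfunction with eigenvalue $0<|\rho|<1$. Conditionally on the shape of $T$, let $m^{(\ell)}$ be the best linear estimate of $\varphi(x_o)$ from the values of $\varphi$ at depth $\ell$. Then $m^{(\ell)}\to m$ in $L^2$, and*
$$\mathbb E[m^2\mid T]=\mathbb E[m\,\varphi(x_o)\mid T]=\frac s{1+s}.$$
*Orthogonal eigenfunctions give orthogonal estimates. If $m_v$ is the estimate for the tree re-rooted at $v$, then*
$$\sum_{v\sim o}m_v=\rho\,(\deg(o)+\tau)\,m_o.\tag{2}$$

The estimate $m$ is defined through hidden meanings, but equation (2) involves only counts. This is what will make it learnable.

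**Lemma 3.** *The overlap is nondecreasing in $|\rho|$, and:*

1. *$q(\rho)>0$ if and only if $\kappa\rho^2>1$;*
2. *$q_\varepsilon(\rho)\to q(\rho)$ as $\varepsilon\to0$;*
3. *if $\mu$ is a point mass at $\theta>\rho^{-2}$, then*
$$1-\frac1{\theta\rho^2}\le q(\rho)\le\frac{\theta}{\theta-1}\Big(1-\frac1{\theta\rho^2}\Big).$$

Part 3 shows that the overlap formula for dense noise is the large-count limit of ours.

## 4 How Many Dimensions Can a Corpus Support?

Arrange the positive numbers among the $g_a\,q(\rho_a)$ as $b_1\ge b_2\ge\cdots$, and pad the list with zeros. Define
$$\mathcal L(k)=\sum_ag_a^2-\sum_{a\le k}b_a^2 .$$
We show that this is the minimax risk at dimensionality $k$. We begin with a special case.

### 4.1 A Lower Bound for a Special Case: Log-bilinear Languages

**Theorem 1.** *Let $K=K_r$ and $e(x)=(\sqrt{g_a}\,x_a)_{a\le d}$, with arbitrary weights $g_a\ge0$. Let $(b_a)$ be the decreasing arrangement of the $g_aq(r_a)$. There is a sequence $\delta_n\to0$ with the following property. For every estimator with $\mathbb E\|\hat M\|^2<\infty$ and eigenvalues $w_1\ge w_2\ge\cdots$,*
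$$\mathbb E\|\hat M-M\|^2\ \ge\ \sum_ag_a^2-\sum_ab_a^2+\mathbb E\sum_a(w_a-b_a)^2-\delta_n\big(1+\mathbb E\|\hat M\|^2\big).$$
*In particular, every estimator of dimensionality $k$ has risk at least $\mathcal L(k)$.*

The estimator may know $r$ and may use unlimited computation. The first two terms are the error forced by the corpus. The third charges both for omitting a learnable direction and for giving a direction too much weight. The proof is in the appendix.

### 4.2 An Upper Bound for the Generic Case: Every Language

**Theorem 2.** *Fix $g$ and $k$. There is a randomized polynomial-time estimator of dimensionality $k$, using only $C$ and $p$, such that $\operatorname{Risk}(\hat M,K)\le\mathcal L(k)$ for every language $K$ and every $\mu$.*

Equation (2) says that $m$ is an approximate eigenvector of a smoothed count matrix. We do not try to isolate that eigenvector, so no spectral gap is needed. Instead we trap $m$ in a subspace whose dimension is a small multiple of $n$. A small held-out part of the corpus is then enough to search that subspace.

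Let $A$ be a count matrix and $D$ its diagonal matrix of degrees. For $0<t<1$, define
$$W_t=D+(t^{-2}-1)I,\qquad G_t=W_t^{-1/2}AW_t^{-1/2}.$$
For each $t\in\{\Delta,2\Delta,\dots,1-\Delta\}$, take the $\lceil\gamma\Delta n\rceil$ eigenvectors of $G_t$ with largest absolute eigenvalue, and multiply them by $W_t^{-1/2}$. Let $\mathcal V(\gamma,\Delta)$ be the span of all these vectors. Its dimension is at most $\gamma n+1/\Delta$.

**Lemma 4.** *Let $A$ be thinned as in Lemma 1, and let $m$ be the estimate of Lemma 2 on $T_\varepsilon$. For every $\eta>0$ there is a bounded local function $y$ with $\mathbb E(y-m)^2\le\eta^2$ and the following property. For every $\gamma>0$ and all sufficiently small $\Delta$, whp the vector $(y_i)$ lies within $\eta\sqrt n$ of $\mathcal V(\gamma,\Delta)$.*

Next we build a noisy copy of $M$ from held-out counts. Taking "a fraction" of the corpus means assigning its edges independently at random. Disjoint fractions are independent given $x=(x_i)$. Put $J_n=\lfloor\log\log n\rfloor$.

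**Lemma 5.** *From a fraction $1/J$ of the corpus, one can compute a matrix $S_J$ in polynomial time. Write $\bar S_J=\mathbb E[S_J\mid x]$ and $\Gamma_J=e^{J^4}$. For every $\delta>0$, the following hold whp over $x$, both for each sufficiently large fixed $J$ and for $J=J_n$:*

1. *$\|\bar S_J-M\|_{op}\le\delta$ and $\|S_J\|_{op}\le\Gamma_J$;*
2. *for all fixed $u,v\in[-1,1]^n$ and $0<t<1$,*
$$\mathbb P\big(|u^T(S_J-\bar S_J)v|>tn\mid x\big)\le\Gamma_Je^{-t^2n/\Gamma_J}.$$

Let $P$ be the orthogonal projection onto $\mathcal V(\gamma,\Delta)$. For $j\le k$, we search over the convex set
$$\mathcal C_j=\big\{X:\ 0\preceq X\preceq I,\ \operatorname{tr}X\le j,\ \max_iX_{ii}\le\Lambda/n,\ \operatorname{tr}((I-P)X)\le\eta^2\big\}.$$

**Lemma 6.** *Suppose $A$ and $S_J$ use disjoint fractions of the corpus. Fix $\delta>0$ and a large $J$. For all sufficiently small $\eta$, every $\Lambda$, all sufficiently small $\gamma$, and every $\Delta$, whp*
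$$\sup_{X\in\mathcal C_k}|\langle S_J-\bar S_J,X\rangle|\le\delta .$$

**The estimator.**

1. Reserve a fraction $1/J_n$ of the corpus and compute $S'=S_{J_n}$ from it.
2. Run through all choices of integers $J,\ 1/\eta,\ \Lambda,\ 1/\gamma,\ 1/\Delta$ in $[2,J_n]$. For each choice, split the unreserved counts in two. A fraction $1/J$ of the corpus gives $S_J$, and the remainder gives $A$. For each $j\le k$, maximize $\langle S_J,X\rangle$ over $\mathcal C_j$, to additive accuracy $1/n$.
3. Let $\bar X$ be the sum of all these solutions. Let the columns of $U$ be its orthonormal eigenvectors with eigenvalue at least $1/J_n$.
4. Take the top $k$ eigenpairs $(w_a,v_a)$ of the symmetric part of $U^TS'U$, or all of them if there are fewer. Clip each $w_a$ to $[0,\max g]$ and return $\hat M=\sum_aw_a(Uv_a)(Uv_a)^T$.

The estimator solves at most $kJ_n^5$ semidefinite programs, so it runs in polynomial time.

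*Proof of Theorem 2.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $U^TMU$, padded with zeros.

**The loss in terms of the $\lambda_a$.** We have $\operatorname{tr}\bar X\le k^2J_n^5$ and $\bar X_{ii}\le kJ_n^6/n$. So $U$ has at most $k^2J_n^6$ columns, with entries bounded by $(kJ_n^7/n)^{1/2}$. Given $x$, it is independent of $S'$. Applying Lemma 5 with $t=n^{-1/3}$ to each pair of columns gives $\|U^T(S'-M)U\|_{op}=o_P(1)$. Hence both $w_a$ and $v_a^TU^TMUv_a$ equal $\lambda_a+o_P(1)$, and
$$\|\hat M-M\|^2=\sum_ag_a^2-\sum_{a\le k}\lambda_a^2+o_P(1).\tag{3}$$

**One choice of parameters succeeds.** Fix $\delta>0$. Constants in $O(\delta)$ may depend on $k$, $g$, $K$ and $\mu$. Label the eigenfunctions so that $b_a=g_aq(\rho_a)$ whenever $b_a>0$, and fix $j\le k$ with $b_j>0$.

Choose $J$ large enough for Lemma 5. By Lemma 3, we may also require that the numbers $q'_a=q_{1/J}(\rho_a)$ are positive and at least $q(\rho_a)-\delta$ for $a\le j$. Then choose $\eta$ by Lemma 6.

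Apply Lemma 4 to $\varphi_1,\dots,\varphi_j$ with a sufficiently small tolerance, obtaining vectors $y_1,\dots,y_j$. By Lemmas 1 and 2, whp the vectors $y_a/\sqrt{nq'_a}$ are as close to orthonormal as we wish, and $\langle y_a,(\varphi_a(x_i))_i\rangle/n$ is as close to $q'_a$ as we wish. Set
$$X^\circ=(1-\delta)\sum_{a\le j}\frac{y_ay_a^T}{nq'_a}.$$
Whp $X^\circ\preceq I$, $\operatorname{tr}X^\circ\le j$, and $\langle X^\circ,M\rangle\ge\sum_{a\le j}b_a-O(\delta)$.

The $y_a$ have bounded entries, so some fixed $\Lambda$ gives $X^\circ_{ii}\le\Lambda/n$. Now choose $\gamma$ by Lemma 6, and finally $\Delta$ by Lemma 4. Then $X^\circ\in\mathcal C_j$ whp. Step 2 tries these parameters for all large $n$. By Lemmas 5 and 6, the corresponding solution $X$ satisfies
$$\langle X,M\rangle\ge\langle X^\circ,M\rangle-2(k+1)\delta-1/n .$$

**Combining the solutions.** Let $Q=UU^T$. Since $X\preceq\bar X$, we have $\|(I-Q)X^{1/2}\|_{op}^2\le1/J_n$, and so $\|X-QXQ\|_{op}\le2J_n^{-1/2}$. Also $0\preceq U^TXU\preceq I$, with trace at most $j$. Therefore
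$$\sum_{a\le j}\lambda_a\ge\langle QXQ,M\rangle=\langle X,M\rangle-o_P(1).$$
As $\delta$ was arbitrary, $\sum_{a\le j}(\lambda_a-b_a)\ge-o_P(1)$. This extends to indices with $b_j=0$, because $\lambda_a\ge0$. Since $(b_a)$ is nonincreasing and nonnegative, summation by parts gives
$$\sum_{a\le k}(\lambda_a^2-b_a^2)\ge2\sum_{a\le k}b_a(\lambda_a-b_a)\ge-o_P(1).$$
By (3), the loss is at most $\mathcal L(k)+o_P(1)$. It is uniformly integrable because $\|\hat M\|$ is bounded, and the theorem follows. ∎

### 4.3 The Two Bounds Give the Minimax PIP Loss

**Theorem 3 (Main theorem).** *Fix $g$ and numbers $r_1,\dots,r_d$ with $g(r_a)>0$. Suppose that $g$ vanishes at every product of two or more of the $r_a$, with repetitions allowed. Let $\mathcal K$ be the class of all languages whose eigenvalues in $\{g>0\}$ are exactly $r_1,\dots,r_d$. Order these so that $g(r_a)q(r_a)$ is nonincreasing. Then for every $k$,*
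$$\min_{\hat M\text{ of dimensionality }k}\ \sup_{K\in\mathcal K}\ \operatorname{Risk}(\hat M,K)=\sum_{a\le d}g(r_a)^2-\sum_{a\le\min(k,d)}g(r_a)^2q(r_a)^2 .$$
*The estimator of Theorem 2 attains the minimum. The same value is the smallest risk attainable for the single language $K_r$.*

*Proof.* The condition on $g$ says that $K_r\in\mathcal K$, with oracle vectors $(\sqrt{g(r_a)}\,x_a)_a$. Theorem 1 gives the lower bound at $K_r$. Theorem 2 gives the upper bound on all of $\mathcal K$. ∎

Products of the $r_a$ accumulate only at $0$. So whenever no $r_a$ is itself such a product, there is an admissible $g$ with any prescribed positive values on $\{r_a\}$. This covers almost every spectrum, and also the isotropic case $r_1=\dots=r_d$. For positive $r_a$, the values $g(r_a)=r_a/(1-r_a^2)$ make $EE^T$ the bilinear part of the PMI matrix of $K_r$.

## 5 Two Consequences

We first compare the optimum with the standard SVD embedding, and then turn to dimensionality selection.

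### 5.1 Truncating the PPMI Matrix Fails on a Sparse Corpus

The empirical PPMI matrix has entries $\max\{0,\log(C_{ij}\sum_l\deg(l)/(\deg(i)\deg(j)))\}$ on the observed pairs, and zero elsewhere.

**Proposition 1.** *Fix $k$ and a language. Every embedding whose columns lie in the span of the top $k$ singular vectors of the empirical PPMI matrix satisfies $\|\hat M-M\|^2\ge\sum_ag_a^2-o_P(1)$.*

No exponent $\alpha$ and no rescaling therefore improves on the zero embedding. The cause is the familiar localization of eigenvectors in sparse graphs [Krzakala et al., 2013]. By Theorem 2 and Lemma 3, a strictly smaller loss is attainable as soon as one target eigenvalue satisfies $\kappa\rho^2>1$.

### 5.2 Optimal Dimensionality Selection: Counting Eigenvalues Above a Threshold

**Corollary 1.** *Assume the setting of Theorem 3.*

1. *The smallest dimensionality that attains the optimal minimax risk is*
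$$k^*=\#\{a:\ \kappa r_a^2>1\}.$$
2. *Under $K_r$, the eigenvalues $w_a$ of our estimator converge in probability to $b_a$ for $a\le k$.*
3. *Suppose that $|r_a|$ and $g_a=g(r_a)$ are both nonincreasing, and let $k\le d$. Among estimators whose nonzero eigenvalues are the oracle values $g_1,\dots,g_k$, the smallest risk under $K_r$ is*
$$\sum_{a>k}g_a^2+2\sum_{a\le k}g_a^2\big(1-q(r_a)\big).$$
*This is minimized at $k=\#\{a:q(r_a)>1/2\}$.*

*Proof.* Part 1 follows from Theorem 3 and Lemma 3. For part 2, Theorems 1 and 2 together force $\mathbb E\sum_{a\le k}(w_a-b_a)^2\to0$. In part 3, the lower bound is Theorem 1. To attain it, keep the eigenvectors $Uv_a$, complete them to $k$ orthonormal vectors if necessary, and give them the eigenvalues $g_a$. The proof of (3) and part 2 show that $v_a^TU^TMUv_a=b_a+o_P(1)$, which gives the stated loss. ∎

By part 2, a run with any $k\ge k^*$ displays $k^*$ as the number of eigenvalues that stay away from zero. Part 3 is an exact bias-variance trade-off. Without shrinkage, each direction with overlap below one half increases the loss. With optimal shrinkage, dimensions beyond $k^*$ neither help nor hurt.

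For an example, take $p_i\propto i^{-z}$ with $0\le z<1$, and $N=cn$. If $z<1/2$, then $\kappa=c(1-z)^2/(1-2z)$, so new dimensions become learnable at explicit corpus sizes. If $z\ge1/2$, then $\kappa=\infty$, and every direction is partly learnable for every $c>0$.

## 6 Conclusion

We have determined the minimax PIP loss at every dimensionality for sparse co-occurrence counts. It depends only on the target spectrum and the law of the word frequencies. A polynomial-time estimator attains it, and the Gaussian log-bilinear language shows that it cannot be improved.

The scope has limits. The language is fixed while the vocabulary grows, pairs are sampled independently, and frequencies are known and independent of meanings. The finite mean assumption excludes pure Zipf laws with exponent at least one. The estimator is designed for the proof and has not been tested on text. For a particular non-Gaussian language, a smaller loss than $\mathcal L(k)$ may be attainable.

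## 7 Appendix

### 7.1 Proof of Lemma 1

Thinning only rescales $N$, so we may assume that every edge is kept. Fix a pair $\mathcal F$ of finite rooted trees of height at most $\ell$. Let $\mathcal I$ be its vertices of depth less than $\ell$, and assign meanings $(z_u)$ to its vertices.

Up to the automorphism factor, the density of observing $(\mathcal F,z)$ is a sum over injections of $\mathcal F$ into the vocabulary:
$$\frac1{n^2}\sum_{\text{injections}}\ \prod_{uv\in\mathcal F}\frac{\theta_u\theta_v}NK(z_u,z_v)\cdot\mathbb E\exp\Big(-\sum_{\{u,v\}\text{ meeting }\mathcal I}\frac{\theta_u\theta_v}NK(x_u,x_v)\Big).$$
Here $x=z$ on the image of $\mathcal F$, and the expectation is over the other meanings.

Restrict to injections whose weights are at most $B$. For almost every $z$, we have $\sum_vp_vK(z_u,x_v)\to1$ in $L^2$, because $\sum_vp_v^2\to0$. So the expectation equals $\exp(-\sum_{u\in\mathcal I}\theta_u)+o(1)$, uniformly over these injections.

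The forest has two more vertices than edges. Letting $n\to\infty$ and then $B\to\infty$, the restricted sum tends to
$$\prod_{uv\in\mathcal F}K(z_u,z_v)\int\prod_{uv\in\mathcal F}\frac{\theta_u\theta_v}{\bar\theta}\prod_{u\in\mathcal I}e^{-\theta_u}\prod_u\mu(d\theta_u).$$
With the same automorphism factor, this is the density of two independent copies of $T$. It has total mass one. Scheffé's argument therefore gives convergence in total variation, and also tightness of the weights.

The first empirical limit follows by computing two moments. The expected average degree is at most $N/n\to\mathbb E\deg(o)$, so the degree of a random word is uniformly integrable. This gives the second limit. ∎

### 7.2 Proof of Lemma 2

Condition on the shape of $T$ and write $\varphi_v=\varphi(x_v)$. Reversibility gives $\mathbb E[\varphi_u\varphi_v]=\rho^{\operatorname{dist}(u,v)}$. For two orthogonal eigenfunctions, the corresponding covariances vanish, which proves the orthogonality claim.

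Let $A$ and $D$ be the adjacency and degree matrices of $T$, and define
$$H=\tau^{-1}(D+\tau I-A/\rho),\qquad\xi=H\varphi .$$
Then
$$\mathbb E[\xi_u\varphi_v]=\mathbf 1\{u=v\}.\tag{4}$$
For $u=v$ this is immediate. At distance $j\ge1$, the left side multiplied by $\tau$ is $(\deg u+\tau)\rho^j-\rho^{j-2}-(\deg u-1)\rho^j=0$.

By (4), the $\xi_u$ are linearly independent, with covariance matrix $H$. Let $\mathcal I$ be the set of vertices of depth less than $\ell$, and put $\zeta=H_{\mathcal I\mathcal I}^{-1}\xi_{\mathcal I}$. Then $\varphi_o-\zeta_o$ is a linear combination of the values at depth $\ell$, while $\zeta_o$ is orthogonal to every $\varphi_v$ with $v\notin\mathcal I$. Thus $m^{(\ell)}=\varphi_o-\zeta_o$ is the projection of $\varphi_o$ onto the closed span $\mathcal S_\ell$ of all values at depth at least $\ell$. Its error variance is $(H_{\mathcal I\mathcal I}^{-1})_{oo}$.

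Eliminate vertices from depth $\ell-1$ upwards. Each nonzero off-diagonal entry of $H$ has square $\tau^{-1}(1+\tau^{-1})$, and
$$\tau^{-1}-\frac{\tau^{-1}(1+\tau^{-1})}{1+\tau^{-1}+s}=F(s).$$
By induction, the pivot at a non-root vertex $v$ is $1+\tau^{-1}+s_v$, and the pivot at the root is $1+s^{(\ell)}$. The error variance is therefore $1/(1+s^{(\ell)})$.

The spaces $\mathcal S_\ell$ decrease. Hence $m^{(\ell)}$ converges to the projection $m$ of $\varphi_o$ onto $\mathcal S_\infty=\bigcap_\ell\mathcal S_\ell$. Dominated convergence removes the conditioning. The space $\mathcal S_\infty$ does not depend on the root, and $\xi_o\perp\mathcal S_\infty$ by (4). Projecting $\xi_o$ onto it gives (2). ∎

### 7.3 Proof of Lemma 3

Monotonicity holds because $F$ increases in both $s$ and $|\rho|$.

Give each edge entering depth $j$ the resistance $(1-\rho^2)\rho^{-2j}$. By the series and parallel laws, $s^{(\ell)}$ is the effective conductance from the root to depth $\ell$. We use Thomson's principle [Lyons and Peres, 2016] in the form
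$$\text{conductance}=\max_{\text{flows}}\ (2\cdot\text{strength}-\text{energy}).\tag{5}$$

**Part 1.** This is Lyons's transience criterion, and we include the short argument. The limiting values satisfy (1). If $\kappa\rho^2\le1$, a non-root vertex has $\mathbb Es_v=\kappa\,\mathbb EF(s_v)<\infty$. Since $F(s)<\rho^2s$ for $s>0$, this forces $s_v=0$.

If $\kappa\rho^2>1$, truncate the offspring law so that it is bounded, with mean $\kappa'>\rho^{-2}$. Starting from a non-root vertex, send flow $(\kappa')^{-\ell}$ to each descendant $\ell$ generations below. The expected strength is one. The normalized generation sizes are bounded in $L^2$, so the expected energy is $O(\sum_j(\kappa'\rho^2)^{-j})$, uniformly in $\ell$.

Scaling this flow by a small constant in (5) bounds the expected conductance away from zero. Conductances in the truncated tree are bounded, so their limit is positive with positive probability. Hence $q(\rho)>0$.

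**Part 2.** We may assume $\kappa\rho^2>1$. Couple the trees $T_\varepsilon$ by deleting each edge of $T$ with probability $\varepsilon$, monotonically in $\varepsilon$. As $\varepsilon\downarrow0$, the value computed on the thinned subtree below $v$ increases to some $s'_v\le s_v$. Degrees are finite, so the $s'_v$ satisfy (1). By part 1, there is $c>0$ such that $\beta=\mathbb P(s'_v\ge c)>0$ for non-root $v$. It suffices to show that $s'_o=s$.

Let $\psi$ be the optimal flow in (5) for depth $\ell\ge2$. Let $\psi(v)$ be the amount reaching a vertex $v$ at that depth, and put
$$Z_\ell=\rho^{-2\ell}\sum_v\psi(v)^2 .$$
Stopping $\psi$ one level earlier saves energy $(1-\rho^2)Z_\ell$. So (5) gives
$$(1-\rho^2)Z_\ell\le s^{(\ell-1)}-s^{(\ell)}.$$
Since $s^{(1)}=\deg(o)/\tau$ is integrable, $\mathbb EZ_\ell\to0$.

By (1), $s'_o$ is the conductance obtained by joining each depth-$\ell$ vertex $v$ to the ground through the resistance $\rho^{-2\ell}/s'_v$. These $s'_v$ are iid and independent of the shape of the first $\ell$ generations.

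Send the amount $\psi(v)\mathbf 1\{s'_v\ge c\}/\beta$ through each $v$. The expected strength is unchanged. The flow on an edge gains variance at most $\beta^{-1}\sum\psi(v)^2$, summed over the depth-$\ell$ vertices below that edge. Each path from the root has total resistance at most $\rho^{-2\ell}$, so the expected energy in the tree grows by at most $Z_\ell/\beta$. The new edges contribute at most $Z_\ell/(\beta c)$. By (5),
$$\mathbb Es'_o\ge\mathbb Es^{(\ell)}-\beta^{-1}(1+c^{-1})\,\mathbb EZ_\ell\longrightarrow\mathbb Es .$$
Since $s'_o\le s$, the two are equal almost surely.

**Part 3.** Jensen's inequality gives $\mathbb Es\le\theta F(\mathbb Es)$, so $\mathbb Es\le(\theta\rho^2-1)/(1-\rho^2)$. The upper bound follows from $q\le\mathbb Es/(1+\mathbb Es)$.

For the lower bound, take any language with eigenvalue $\rho$, and let $Y_\ell=(\theta\rho)^{-\ell}\sum_{v\text{ at depth }\ell}\varphi_v$. Then $\mathbb E[Y_\ell\mid x_o]=\varphi_o$. The variance formula for Poisson sums gives $\mathbb EY_\ell^2=1+\mathbb EY_{\ell-1}^2/(\theta\rho^2)$. The linear estimate $Y_\ell/\mathbb EY_\ell^2$ has error $1-1/\mathbb EY_\ell^2\to1/(\theta\rho^2)$. By Lemma 2, $1-q(\rho)$ is at most this limit. ∎

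### 7.4 Proof of Theorem 1

Fix $\ell$. For $i\ne j$, let $\mathcal I$ be the set of words at distance less than $\ell$ from $i$ or $j$. It is determined by $C$. Define
$$Y_{ij}=\mathbb E\big[\langle e(x_i),e(x_j)\rangle\ \big|\ C,\ (x_v)_{v\notin\mathcal I}\big],\qquad Y_{ii}=\|e(x_i)\|^2.$$
By the tower property, every estimator satisfies
$$\mathbb E\langle\hat M,M\rangle=\mathbb E\langle\hat M,Y/n\rangle.\tag{6}$$

Choose $(i,j)$ uniformly. With respect to $\pi^{\mathcal I}$, the conditional density of $x_{\mathcal I}$ is proportional to
$$\prod_{\{u,v\}\text{ meeting }\mathcal I}K_r(x_u,x_v)^{C_{uv}}\cdot\exp\Big(\sum_{u\in\mathcal I}\theta_u-\sum_{\{u,v\}\text{ meeting }\mathcal I}\frac{\theta_u\theta_v}NK_r(x_u,x_v)\Big).\tag{7}$$

Whp the two balls are disjoint trees. The first factor then defines the law of two independent Gaussian processes on these trees, conditioned on their boundary values. For Gaussian variables, conditional expectation is linear projection. So under this law, $x_{ia}x_{ja}$ has mean $m^{(\ell)}_{ia}m^{(\ell)}_{ja}$, where $m^{(\ell)}_{ia}$ is the estimate of Lemma 2 for coordinate $a$ at word $i$. We set this estimate to zero when the ball is not a tree.

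We claim that the second factor is negligible. For $z$ in a compact set, $K_r(z,x)$ and its gradient in $z$ are bounded uniformly in $x$. Chebyshev's inequality and a finite net show that $\sum_vp_vK_r(z,x_v)\to1$ in probability, uniformly on compact sets of $z$. Changing $|\mathcal I|$ terms does not affect this, since $|\mathcal I|$ is tight and $\max_vp_v\to0$.

Thus the second factor of (7) tends to one in probability, uniformly on compact sets of $x_{\mathcal I}$. It is bounded everywhere by the tight quantity $\exp(\sum_{\mathcal I}\theta_u)$. By Lemma 1, the Gaussian law has tight dimension, mean and covariance. It follows that
$$Y_{ij}-\sum_ag_am^{(\ell)}_{ia}m^{(\ell)}_{ja}\to0\quad\text{in probability}.\tag{8}$$

Fix $\delta>0$. Let $\bar m_{ia}$ be $m^{(\ell)}_{ia}$ clipped to $[-B,B]$, and put $M^\circ=\sum_ag_a\bar m_a\bar m_a^T/n$. Choose $\ell$ large and then $B$ large. The variables $Y_{ij}$ have bounded fourth moments, and the diagonal contributes $O(1/n)$. So (8) and Lemma 1 give
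$$\limsup_n\mathbb E\|Y/n-M^\circ\|^2\le\delta^2.$$

The nonzero eigenvalues of $M^\circ$ are those of the $d\times d$ matrix with entries $\sqrt{g_ag_{a'}}\langle\bar m_a,\bar m_{a'}\rangle/n$. By Lemmas 1 and 2, this matrix converges in $L^2$ to a matrix within $\delta$ of $\operatorname{diag}(g_aq(r_a))$. Now (6), von Neumann's trace inequality and Cauchy–Schwarz give
$$\mathbb E\langle\hat M,M\rangle\le\mathbb E\sum_aw_ab_a+(2\delta+o(1))\big(\mathbb E\|\hat M\|^2\big)^{1/2},$$
uniformly over estimators. Expanding $\|\hat M-M\|^2$ and letting $\delta\to0$ proves the inequality.

An estimator of dimensionality $k$ has $w_a=0$ for $a>k$. If its risk is finite, then $\mathbb E\|\hat M\|^2$ is eventually bounded. This gives the last assertion. ∎

### 7.5 Proof of Lemma 4

Write $W=W_{|\rho|}$, $G=G_{|\rho|}$ and $R=W^{-1}A$. Let $\mathcal H$ be the Hilbert space of functions of the rooted tree $T_\varepsilon$ and its meanings, with inner product $\mathbb E[(\deg(o)+\tau)\,yy']$. Bounded local functions are dense in $\mathcal H$. Let $R$ act on them by
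$$(Ry)_o=\frac1{\deg(o)+\tau}\sum_{v\sim o}y_v .$$
On a finite graph, $R$ is a self-adjoint contraction for the inner product weighted by $W$. By Lemma 1, the same holds on $\mathcal H$. By Lemma 2, $m\in\mathcal H$ and $Rm=\rho m$.

**Few eigenvalues lie near or beyond $|\rho|$.** The entries $R^j(i,i)$ are bounded local functions. So the empirical spectral law of $G$ converges weakly in probability to a law $\sigma$ on $[-1,1]$ with moments $\mathbb ER^j(o,o)$. It is symmetric, because trees are bipartite.

Let $\sigma_\varphi$ be the spectral measure of $R$ at the vector $\varphi(x_o)\in\mathcal H$. Since $(\rho-R)\varphi=\rho\tau W^{-1}\xi$, identity (4) gives
$$\int\lambda^j(\rho-\lambda)\,d\sigma_\varphi=\rho\tau\,\mathbb ER^j(o,o)\qquad(j\ge0).$$
Therefore
$$\tau\,\sigma(d\lambda)=(1-\lambda/\rho)\,\sigma_\varphi(d\lambda).$$
Both measures are nonnegative, so $\sigma$ gives no mass to $\{\lambda/\rho\ge1\}$. Using symmetry, as $u\downarrow0$,
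$$\sigma\big(|\lambda|\ge|\rho|-u\big)\le\frac{2u}{\tau|\rho|}\,\sigma_\varphi\big(0<|\lambda-\rho|\le u\big)=o(u).\tag{9}$$

**These eigenvalues capture $m$.** Let $0<\eta'<1$ and choose a bounded local $y$ with $\|y-m\|_{\mathcal H}<\eta'$. Extend it by zero to balls that are not trees. Below, $c_0$ denotes constants that depend only on $\rho$ and $\mu$.

By Lemma 1, the moments of the spectral measure of $G$ at $W^{1/2}y/\sqrt n$ converge to those of $R$ at $y\in\mathcal H$. The limiting measure has mass less than $\eta'^2$ outside $\{\rho\}$. So for each $\Delta>0$, whp there is a vector $z$ with
$$\|z-W^{1/2}y\|\le\eta'\sqrt n,\qquad\|(G-\rho)z\|\le\Delta\|z\|,\qquad\|z\|\le c_0\sqrt n .$$

Let $t$ be a grid point within $\Delta$ of $|\rho|$. For small $\Delta$, we have $\|W_t^{-1/2}W^{1/2}-I\|_{op}\le c_0\Delta$, and hence $\|G_t-G\|_{op}\le c_0\Delta$. Let $z'$ be the projection of $z$ onto the eigenvectors of $G_t$ with eigenvalue within $c_0\Delta/\eta'$ of $\rho$. Then $\|z-z'\|\le\eta'\|z\|$, and
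$$\|y-W_t^{-1/2}z'\|\le c_0(\eta'+\Delta)\sqrt n .$$

By Weyl's inequality and (9), the number of eigenvalues of $G_t$ with absolute value at least $|\rho|-c_0\Delta/\eta'$ is at most $(o(\Delta)+o_P(1))n$. For small $\Delta$, this is whp less than $\gamma\Delta n$. In that case $W_t^{-1/2}z'\in\mathcal V(\gamma,\Delta)$. Taking $\eta'$ small in terms of $\eta$ finishes the proof. ∎

### 7.6 Proof of Lemma 5

**Construction.** Let $V=\{i:\theta_i\ge1/J\}$ and $c=e^{-J^2}$. Let $\mathbf K$ be the matrix on $V$ with off-diagonal entries $K(x_i,x_l)/|V|$ and zero diagonal.

Split the given counts into $J$ equal fractions and orient every edge at random. Keep an arc $(i,l)$ inside $V$ with probability $2cNJ^2/(|V|\theta_i\theta_l)$, and discard all other arcs. These probabilities are at most one for large $J$ and $n$; otherwise set $S_J=0$. Given $x$, each fraction is now an independent Poisson process of arcs with intensities $c\mathbf K_{il}$.

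For fraction $j$, put $(B_j)_{il}=1/c$ if $(i,l)$ is the only arc leaving $i$ and the only arc entering $l$, counted with multiplicity. All other entries are zero. Thus $cB_j$ is a partial permutation matrix.

Let $f(\lambda)=\sum_{j\le J}f_j\lambda^j$ be the Bernstein polynomial of degree $J$ for $g$ on $[-2,2]$. It converges uniformly to $g$, and $\sum_j|f_j|2^j\le2^J\max g$. Define
$$S_J=\sum_{j=0}^Jf_j\,B_1\cdots B_j,$$
extended by zero outside $V$. For large $J$, we have $\|S_J\|_{op}\le\Gamma_J$.

**The mean.** Whp all row sums $h_i$ of $\mathbf K$ are at most $2$. To see this, write $K=\min(K,B)+K'$. Given $x_i$, the mean of $h_i$ is at most one. Apply Hoeffding's inequality to the bounded part and Chebyshev's inequality to $K'$, and sum over $i$. The failure probability is at most $o(1)+4\|K'\|_{L^2}^2$, and we let $B\to\infty$.

Work on this event. The matrix $\bar B=\mathbb E[B_j\mid x]$ has entries
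$$\bar B_{il}=\mathbf K_{il}\,e^{-c(h_i+h_l-\mathbf K_{il})}.$$
So $\bar B$ is symmetric with row sums at most $2$, and $\|\bar B-\mathbf K\|_{op}\le8c$. By independence, $\bar S_J=f(\bar B)$. Hence
$$\|\bar S_J-g(\mathbf K)\|_{op}\le4cJ2^J\max g+\sup_{[-2,2]}|f-g|,$$
which tends to zero with $J$, uniformly in $n$.

Next, $g(\mathbf K)$ is within $o_P(1)$ in operator norm of the matrix $(\langle e(x_i),e(x_l)\rangle/|V|)_{i,l\in V}$. This is the truncation argument of Koltchinskii and Giné [2000]. Dropping the terms $a>a_0$ from $K$ changes $\mathbf K$ by at most $\sum_{a>a_0}\rho_a^2$ in expected squared norm. Restoring the diagonal of the remaining terms costs $o_P(1)$ in operator norm, and their sampled eigenfunctions are asymptotically orthonormal. The map $X\mapsto g(X)$ is uniformly continuous in operator norm on bounded sets, by polynomial approximation, and $g(0)=g(1)=0$. The dropped part of the oracle matrix has expected trace $\sum_{a>a_0}g_a$. Letting $a_0\to\infty$ proves the claim.

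Finally, this matrix differs from $M$ by $O((1-|V|/n)^{1/2})+o_P(1)$ in operator norm. This is small in both regimes for $J$, because $\mu$ has no mass at zero. Part 1 follows.

**Concentration.** We use the following inequality [Wu, 2000, Proposition 3.1]. Suppose a Poisson process has total intensity at most $n$, and adding one point changes a function $\Phi$ by at most $\beta$ in absolute value. Then
$$\mathbb P(|\Phi-\mathbb E\Phi|>z)\le2\exp\Big(-\frac z{2\beta}\log\Big(1+\frac z{\beta n}\Big)\Big).$$
Write
$$u^T(B_1\cdots B_j-\bar B^j)v=\sum_{l=1}^j(\bar B^{l-1}u)^T(B_l-\bar B)(B_{l+1}\cdots B_jv).$$
In term $l$, both outer vectors are independent of $B_l$. Their entries are bounded by $2^J$ and $c^{-(J-1)}$ respectively. Adding one arc changes at most two entries of $B_l$, and the total intensity is at most $2cn\le n$. So the inequality applies with $\beta=2^{J+1}e^{J^3}$. A union bound over at most $J^2$ terms gives part 2 for large $J$. ∎

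### 7.7 Proof of Lemma 6

Condition on $x$ and $A$, and put $Z=S_J-\bar S_J$. Then $\|Z\|_{op}\le2\Gamma_J$. Let $\mathcal N$ be an $\eta$-net of the ball of radius $2k/\eta$ in $\mathcal V(\gamma,\Delta)$. For large $n$, we can take $|\mathcal N|\le(6k/\eta^2)^{2\gamma n}$. Let $[z]$ denote $z$ with its coordinates clipped at $\pm2\Lambda/(\eta\sqrt n)$.

Given $X\in\mathcal C_k$, draw $y\sim N(0,X)$, so that $\langle Z,X\rangle=\mathbb E_y\,y^TZy$. Let $z$ be the point of $\mathcal N$ nearest to $y$. Clipping is a contraction, so
$$\|y-[z]\|\le\|y-[y]\|+\|(I-P)y\|+(\|y\|-2k/\eta)_++\eta .$$
Each term has $L^2$ norm at most $\eta$. For the first, use $\mathbb Ey_i^4\le3\Lambda^2/n^2$. The second is a constraint defining $\mathcal C_k$. For the third, use $\mathbb E\|y\|^4\le3k^2$. Consequently,
$$|\langle Z,X\rangle|\le\max_{z\in\mathcal N}\big|[z]^TZ[z]\big|+8\Gamma_J\,\eta\,(2\sqrt k+4\eta).$$

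For small $\eta$, the last term is at most $\delta/2$. By Lemma 5, each term in the maximum exceeds $\delta/2$ with probability at most $\Gamma_Je^{-c_1n}$, where $c_1>0$ depends only on $J,\delta,\eta,\Lambda$. A union bound finishes the proof once $2\gamma\log(6k/\eta^2)<c_1$. ∎

### 7.8 Proof of Proposition 1

Let $Y$ be the PPMI matrix divided by $\log n$. Whp its entries are at most $2$. By Lemma 1, for each fixed $B$ there are whp at least $k$ components that are stars with $B$ leaves. Each contributes a singular value $\sqrt B\,(1+o_P(1))$. So the $k$-th singular value $\sigma_k$ of $Y$ tends to infinity in probability.

Let $Q$ project onto the top $k$ singular vectors. Let $v$ be the vector $(\varphi_a(x_i))_i$, set to zero at each word that has degree above $B$ or has a neighbor of degree above $B$. Then $\|Yv\|\le2B\|v\|$, so $\|Qv\|\le2B\|v\|/\sigma_k=o_P(\sqrt n)$.

By Lemma 1 and uniform integrability, the discarded part has arbitrarily small normalized norm when $B$ is large. Since $\sum_ag_a<\infty$, it follows that $\operatorname{tr}(QMQ)=o_P(1)$. If $\hat M=Q\hat MQ$, then $\|\hat M-M\|^2\ge\|M\|^2-\|QMQ\|^2$, which proves the claim. ∎
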